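# The Price of Sketching: Minimax Low-rank Tensor Regression via High-order Importance Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ISLET estimator of Zhang, Luo, Raskutti and Yuan replaces each covariate of an order-$d$ low-rank tensor regression by a short sketch. With $m$ degrees of freedom and sample size of order $n$, its error bound is the minimax rate $m\sigma^2/n$ plus a term of order $(m/n)^3$ that persists as the noise vanishes. We ask whether a better sketch could remove this term. We allow arbitrary nonlinear, response-dependent sketches of $B$ bits per sample, and $R$ adaptive passes. For fixed Tucker rank, side lengths of order $p$, and $p^{\kappa-1}\log n\lesssim B\lesssim p^\kappa$ with $2\le\kappa\le d$, the minimax squared error is of order
$$\frac{m\sigma^2}{n}+\Big(\frac mn\Big)^{1+\kappa+\dots+\kappa^R}.$$
Thus both terms of the ISLET bound are optimal among all sketches of up to $p^2$ bits. Beyond that size, a hierarchy of high-order importance sketches is optimal. We also find, up to a constant factor, the number of bits needed to reach the full-data rate. The lower bound rests on a dimension-free Fourier restriction inequality for rank-one tensors.

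## 1 Introduction

In tensor regression, a single covariate can have many more entries than the model has parameters. It is therefore attractive to compress each observation as it is read and to fit the model to the compressed data. The procedure ISLET of Zhang, Luo, Raskutti and Yuan [18] does this by *importance sketching*. It computes a pilot estimate, projects every covariate onto an $m$-dimensional subspace chosen from the pilot, and runs least squares there.

On the statistical side, ISLET attains the full-data minimax rate when the noise is not too small. For order-3 tensors of fixed rank, norm and condition number, and $n\gtrsim p^{3/2}$, Theorem 4 of [18] bounds its squared error by a constant multiple of
$$\frac{m\sigma^2}{n}+\Big(\frac mn\Big)^3. \tag{1}$$
The lower bound in [18] accounts only for the first term. The second dominates once $\sigma\ll m/n$, and an estimator that keeps all the data does not incur it.

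On the computational side, the second term comes from the part of each covariate that the sketch discards. One might hope to reduce it with a nonlinear sketch, a sketch that looks at the response, or a somewhat longer sketch. In this article we determine how much any such change can achieve.

### 1.1 Problem Statement

We observe
$$y_j=\langle\mathcal X_j,\mathcal A\rangle+\varepsilon_j,\qquad j=1,\dots,2n.$$
The covariates $\mathcal X_j\in\mathbb R^{p_1\times\dots\times p_d}$ have i.i.d. standard normal entries, and the errors $\varepsilon_j\sim N(0,\sigma^2)$ are independent of them and of each other. Fix $d\ge2$, a Tucker rank $\mathbf r=(r_1,\dots,r_d)$ and a constant $K$. The parameter lies in
$$\mathbb A=\Big\{\mathcal A:\ \text{Tucker rank}(\mathcal A)=\mathbf r,\ \min_k\sigma_{r_k}(\mathcal M_k(\mathcal A))\ge1,\ \|\mathcal A\|\le K\Big\},$$
where $\mathcal M_k$ is the mode-$k$ matricization and $\|\cdot\|$ is the Hilbert–Schmidt norm. We assume that some $r_1\times\dots\times r_d$ tensor $\mathcal S$ meets these constraints with $\|\mathcal S\|<K$.

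The number of degrees of freedom is $m=\prod_kr_k+\sum_kr_k(p_k-r_k)$. Throughout, for a large constant $C_0$,
$$C_0\le p\le p_k\le Kp,\qquad C_0m\le n\le e^p,\qquad e^{-p}\le\sigma\le1. \tag{2}$$

We split the sample as in the analysis of [18]. One half enters through the covariance tensor $\widetilde{\mathcal A}=n^{-1}\sum_{j>n}y_j\mathcal X_j$, which is kept exactly. The other half is sketched.

**Definition 1.** An *$(R,B)$-sketching procedure* makes $R$ passes over samples $1,\dots,n$. In pass $t$ it records
$$M_{tj}=\Psi_{tj}(\mathcal X_j,y_j;\widetilde{\mathcal A},M_{<t})\in\{0,1\}^B,\qquad j=1,\dots,n,$$
where $M_{<t}$ consists of the sketches of all samples from all earlier passes. Its output $\widehat{\mathcal A}$ is a function of $\widetilde{\mathcal A}$ and all the sketches. These maps are arbitrary measurable functions and may share an independent random seed.

We count bits because one real number can encode a whole sample. Neither computation nor total storage is restricted. Up to rounding, sample-splitting ISLET is such a procedure with $R=1$ and $B\asymp p\log n$.

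### 1.2 Our Contributions

Write $\nu(\kappa,R)=1+\kappa+\dots+\kappa^R$. The following statement summarizes Theorems 3 and 4.

**Theorem 1 (Minimax rate of sketching: informal).** *Fix $R\ge1$ and $2\le\kappa\le d$. If $Cp^{\kappa-1}\log n\le B\le p^\kappa$, the smallest squared error that an $(R,B)$-sketching procedure can guarantee over $\mathbb A$ is of order*
$$\frac{m\sigma^2}{n}+\Big(\frac mn\Big)^{\nu(\kappa,R)}.$$

For $d=3$, the second term is as follows.

| Bits per sample and pass | One pass | Two passes |
|---|---|---|
| $Cp\log n\le B\le p^2$ | $(m/n)^3$ | $(m/n)^7$ |
| $Cp^2\log n\le B\le p^3$ | $(m/n)^4$ | $(m/n)^{13}$ |

First, the bound (1) is optimal in both terms. Enlarging the ISLET sketch from $p\log n$ to $p^2$ bits gains at most a constant factor, however the bits are used.

Second, we introduce importance sketches of every order $\kappa$, which attain the remaining rates. The lower bound holds for all $B$, so it also identifies the shortest sketch that preserves the full-data rate (Corollary 1). At sufficiently small polynomial noise levels, that sketch needs order $\log n$ bits per entry of the covariate.

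Third, we develop a lower-bound method that remains effective at very low noise. We show that a Gaussian tensor with $\ell^\kappa$ entries, conditioned on any event of probability $e^{-O(\ell^\kappa)}$, has a smooth marginal in nearly every rank-one direction (Theorem 2). Whatever a short sketch records, part of the covariate therefore still acts as noise.

### 1.3 Related Literature

Iterating the importance sketch leads to the Gauss–Newton methods of Luo, Huang, Li and Zhang [9] and Luo and Zhang [10, 11], which converge quadratically. Our upper bound for $\kappa=2$ is close to those results and to [18], and our reconstruction step is the Cross formula of [17, 18]. The new parts are the sketches of order $\kappa\ge3$ and, above all, the lower bound.

Estimation from few bits per sample is well studied [2, 5, 15]. In Gaussian location and regression models, these lower bounds scale with the noise variance, so they do not detect the second term of (1). Dudeja and Hsu [6] use communication bounds to study the resources needed for constant accuracy in tensor PCA.

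The closest low-noise results concern linear regression in dimension $p$ with bounded total memory. Sharan, Sidford and Valiant [14] show that $p^2/4$ bits of memory force $\Omega(p\log\log(1/\epsilon))$ samples for small error $\epsilon$. Recent preprints [12] obtain $\Omega(p\log(1/\epsilon))$. Those bounds give no restriction when $n$ exceeds $p$ by a polynomial factor and $\epsilon$ is polynomially small. Ours apply in that range, and they allow the total storage $nRB$ to exceed the size of $m$ raw samples.

Several ingredients have precedents.

- Raz [13] and Sharan, Sidford and Valiant [14] use high moments to overcome conditioning on a rare event. Klartag and Regev [8] study random sections of small subsets of the sphere.
- Our duality argument follows the usual pattern of Fourier restriction theory, and the product structure of transcripts is standard in communication complexity [5].
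- Lemma 1 is a variant of known distance bounds for random tensors [1, 16].
- Lemma 2 builds on Glaeser's inequality [7]. Bobkov [4] also bounds Fisher information through higher derivatives of a density.

### 1.4 Organization

Section 2 describes the procedure. Section 3 states the smoothness inequality, and Section 4 gives the upper and lower bounds. Section 5 discusses their scope. Proofs and technical lemmas are in Appendices A and B.

## 2 Our Procedure: High-order Importance Sketching

### 2.1 Notation and Preliminaries

Put $\gamma=\sqrt{m/n}$ and $\omega(x)=1+x^2$, and note that $m\asymp p$. The tensor $[\![\mathcal Y;H_1,\dots,H_d]\!]$ is obtained by applying the matrix $H_k$ to mode $k$ of $\mathcal Y$. The outer product is $\circ$. We write $\varphi_v$ for the $N(0,v^2)$ density and $\mu$ for standard Gaussian measure. Positive constants $c,C$ may depend on $d,\mathbf r,K,R,\kappa$ and may change between occurrences.

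### 2.2 The Procedure

Fix an integer $\kappa\ge2$. Step 1 is performed once, and Steps 2 and 3 are performed $R$ times.

**Step 1 (Pilot).** Let $\bar{\mathcal A}$ be a best approximation of $\widetilde{\mathcal A}$ with Tucker rank at most $\mathbf r$.

**Step 2 (Sketching).** Let $\bar U_k$ and $\bar W_k$ hold the leading $r_k$ left and right singular vectors of $\mathcal M_k(\bar{\mathcal A})$. For $J\subseteq\{1,\dots,d\}$, let $P_J$ apply $I-\bar U_k\bar U_k^\top$ to the modes in $J$ and $\bar U_k\bar U_k^\top$ to the other modes. These are mutually orthogonal projections that sum to the identity. Set
$$P^{(\kappa)}=\sum_{|J|<\kappa}P_J .$$
The *order-$\kappa$ importance sketch* of sample $j$ consists of $y_j$ and the coordinates of $P^{(\kappa)}\mathcal X_j$ in an orthonormal basis of the range of $P^{(\kappa)}$. There are $O(p^{\min(\kappa-1,d)})$ numbers. Each is clipped to $[-n^d,n^d]$ and rounded to a multiple of $n^{-C}$.

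**Step 3 (Assembling).** Define
$$\operatorname{Cross}(\mathcal Y)=[\![\mathcal Y;L_1\bar U_1^\top,\dots,L_d\bar U_d^\top]\!],\qquad L_k=\mathcal M_k(\mathcal Y)\bar W_k\big(\bar U_k^\top\mathcal M_k(\mathcal Y)\bar W_k\big)^{-1},$$
with value zero if an inverse does not exist. Starting from $\mathcal Z=\bar{\mathcal A}$, use the stored sketches to repeat the update
$$\mathcal Z\leftarrow\operatorname{Cross}\Big(\mathcal Z+\frac1n\sum_{j=1}^n\big(y_j-\langle P^{(\kappa)}\mathcal X_j,\mathcal Z\rangle\big)P^{(\kappa)}\mathcal X_j\Big) \tag{3}$$
$\lceil C\log n\rceil$ times. The result is the next pilot, or the output after the last pass.

**Remark 1 (Comparison with ISLET).** In the language of [18], $P^{(2)}$ keeps the body and the arms of the covariate. ISLET trims the arms further, which changes the sketch size by a constant factor. The order-3 sketch also keeps the slabs spanned by two arms.

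**Computation and implementation.** Steps 2 and 3 take polynomial time, and (3) does not read the original data. Step 1 is an SVD when $d=2$. For $d\ge3$ we do not claim that it is efficient, but any pilot of rank $\mathbf r$ and error $O(\gamma)$ can replace it. For $d=3$ and $n\gtrsim p^{3/2}$, high-order orthogonal iteration provides one with high probability [18, proof of Theorem 4].

## 3 A Smoothness Inequality for Arbitrary Sketches

A sketch of $B$ bits confines the covariate to a set whose Gaussian measure is typically at least about $2^{-B}$. We study the marginals of such a set without assuming anything about its shape.

Let $G$ be a standard Gaussian tensor in $(\mathbb R^\ell)^{\otimes\kappa}$. Let
$$\theta=u_1\circ\dots\circ u_\kappa, \tag{4}$$
where the factors are independent, $u_1$ is uniform on the unit ball of $\mathbb R^\ell$, and the others are uniform on the unit sphere. For a Borel set $D$ with $\mu(D)>0$, define
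$$\chi_D(v)=\mathbb E\big[e^{i\langle G,v\rangle}\mid G\in D\big],\qquad \Omega_D(\theta)=\int_{\mathbb R}(1+|\xi|)^3|\chi_D(\xi\theta)|\,d\xi .$$
By Fourier inversion, $\Omega_D(\theta)$ bounds the conditional density of $\langle G,\theta\rangle$ given $G\in D$, and its first three derivatives. The bounds persist after independent noise is added.

**Theorem 2 (Smooth marginals in rank-one directions).** *For each $\kappa\ge1$ there are $c,C>0$ such that, for all $\ell\ge C$, all $D$ with $\mu(D)>0$, and all $\Lambda>0$,*
$$\mathbb P_\theta\big(\Omega_D(\theta)>\Lambda\big)\le\Big(\frac{C\,\mu(D)^{-C/\ell^\kappa}}{\Lambda}\Big)^{c\ell}.$$

*Proof.* See Appendix A.1. We apply the sharp Hausdorff–Young inequality in one mode, and take a moment of order $\ell^{\kappa-1}$ over the other modes. ∎

Although $\theta$ has only about $\kappa\ell$ degrees of freedom, the theorem tolerates order $\ell^\kappa$ bits of conditioning. This is the source of the thresholds $p^\kappa$.

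## 4 Optimal Low-rank Tensor Regression from Sketches

**Theorem 3 (Upper bound).** *Assume (2), and fix $R\ge1$ and $\kappa\ge2$. The method of Section 2.2 is an $(R,B)$-sketching procedure with $B\le Cp^{\min(\kappa-1,d)}\log n$. For every $\mathcal A\in\mathbb A$, with probability at least $1-e^{-p}$,*
$$\|\widehat{\mathcal A}-\mathcal A\|^2\le C\Big\{\frac{m\sigma^2}{n}+\Big(\frac mn\Big)^{\nu(\kappa,R)}\Big\}.$$

*Proof.* See Appendix A.2. A pass turns a pilot error $\delta$ into an error of order $\gamma(\sigma+\delta^\kappa)$. ∎

We next consider all sketching procedures.

**Theorem 4 (Minimax lower bound).** *Assume (2), and fix $R\ge1$ and $1\le\kappa\le d$. For every $B$ and every $(R,B)$-sketching procedure, there is $\mathcal A\in\mathbb A$ such that, with probability at least $1-e^{-p}$,*
$$\|\widehat{\mathcal A}-\mathcal A\|^2\ge c\Big\{\frac{m\sigma^2}{n}+e^{-CB/p^\kappa}\Big(\frac mn\Big)^{\nu(\kappa,R)}\Big\}.$$

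*Proof.* See Appendix A.3. We perturb the factors at $R+1$ decreasing scales. In each pass, the perturbation at one scale masks those at all smaller scales. ∎

The two theorems give Theorem 1. They also determine how far a sample can be compressed without losing the full-data rate.

**Corollary 1 (Optimal sketch size).** *Let $n=\lceil p^\beta\rceil$ and $\sigma^2=(m/n)^\alpha$, with $\beta>1$ and $\alpha>R$ fixed. Let $\kappa_*$ be the largest integer $\kappa\le d$ with $\kappa+\dots+\kappa^R<\alpha$. For large $p$, with constants that also depend on $\alpha$ and $\beta$:*

*(a) if $B\ge Cp^{\kappa_*}\log n$, some $(R,B)$-sketching procedure has squared error at most $Cm\sigma^2/n$ throughout $\mathbb A$;*

*(b) if $B\le cp^{\kappa_*}\log n$, every such procedure has squared error at least $n^c\,m\sigma^2/n$ at some $\mathcal A\in\mathbb A$.*

*Both error bounds hold with probability at least $1-e^{-p}$.*

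*Proof.* Here $m\sigma^2/n=(m/n)^{1+\alpha}$. For (a), apply Theorem 3 with order $\kappa_*+1$ if $\kappa_*<d$, and with order $\lceil\alpha\rceil$ if $\kappa_*=d$. For (b), apply Theorem 4 with $\kappa_*$, using $\nu(\kappa_*,R)<1+\alpha$ and $\log(n/m)\asymp\log n$. ∎

**Remark 2 (One pass).** Take $R=1$ and $d=3$. For $1<\alpha\le2$, the size $p\log n$ of the ISLET sketch is necessary and sufficient. For $2<\alpha\le3$, the right size is $p^2\log n$. For $\alpha>3$ it is $p^3\log n$, the size of the entire rounded covariate.

## 5 Discussion

The noise-free term in the ISLET bound is an unavoidable cost of compressing samples separately. Extra passes and longer sketches both reduce it, through the exponent $1+\kappa+\dots+\kappa^R$. Longer sketches improve the exponent only as $B$ crosses the sizes $p^\kappa\log n$.

Our results treat fixed ranks and a fixed number of passes, and the constants in the two bounds are not matched. The lower bound uses sample splitting for $\widetilde{\mathcal A}$, although the sketched samples may be reused in every pass. The upper bound does not need splitting. It would be interesting to find the exact constant of the second term, and to treat sketches that summarize several samples jointly.

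## Appendix A. Proofs

### A.1 Proof of Theorem 2

Set
$$s=\frac{\ell}{40\kappa},\qquad s'=\frac s{s-1},\qquad N=\max\Big\{1,\Big\lfloor\tfrac12\lfloor\ell/2\rfloor^{\kappa-1}\Big\rfloor\Big\},\qquad q=sN.$$
For large $\ell$ we have $s\ge2$ and $q\ge c\ell^\kappa$. We prove the restriction inequality
$$\big(\mathbb E_\theta|\chi_D(\xi\theta)|^s\big)^{1/s}\le C\mu(D)^{-1/q}(1+|\xi|)^{-5}. \tag{5}$$
Minkowski's inequality then gives $(\mathbb E\,\Omega_D^s)^{1/s}\le C\mu(D)^{-1/q}$, and Markov's inequality gives the theorem. Since $|\chi_D|\le1$, we may assume $|\xi|\ge1$.

**Step 1 (Duality).** Write $\theta=u\circ w$ with $u=u_1$, where $w=1$ if $\kappa=1$. View $G$ as an $\ell\times\ell^{\kappa-1}$ matrix, so that $\langle G,\theta\rangle=\langle u,Gw\rangle$. Let $h(u,w)$ be a complex function with $\mathbb E|h|^{s'}=1$, and put
$$H(G)=\mathbb E_{u,w}\,h(u,w)e^{i\xi\langle u,Gw\rangle}.$$
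Hölder's inequality gives
$$|\mathbb E_\theta\, h\,\chi_D(\xi\theta)|=\big|\mathbb E[H(G)\mid G\in D]\big|\le\mu(D)^{-1/q}\big(\mathbb E|H(G)|^q\big)^{1/q}.$$
By duality, it suffices to prove $\mathbb E|H(G)|^q\le(C/|\xi|)^{5q}$.

**Step 2 (The first mode).** Let $a(w)=(\mathbb E_u|h(u,w)|^{s'})^{1/s'}$, and let
$$g_w(v)=\big|\mathbb E_u\,h(u,w)e^{i\langle u,v\rangle}\big|\big/a(w),$$
with $g_w=0$ if $a(w)=0$. Then $0\le g_w\le1$.

For $\hat f(v)=\int_{\mathbb R^\ell} f(u)e^{i\langle u,v\rangle}du$ and $s\ge2$, the sharp Hausdorff–Young inequality [3] states that
$$\int|\hat f|^s\,dv\le(2\pi)^\ell\Big(\frac{(s')^{s-1}}{s}\Big)^{\ell/2}\|f\|_{L^{s'}}^s .$$
Let $V_\ell\ge(c/\ell)^{\ell/2}$ be the volume of the unit ball. Apply the inequality to $f=h(\cdot,w)\mathbf 1_{\{\|u\|\le1\}}/V_\ell$, for which $\|f\|_{L^{s'}}^s=a(w)^s/V_\ell$. Since $(s')^{s-1}\le e$ and $s\asymp\ell$,
$$\int g_w(v)^s\,dv\le(2\pi)^\ell(e/s)^{\ell/2}/V_\ell\le C^\ell. \tag{6}$$

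**Step 3 (The other modes).** Because $\mathbb E\,a(w)^{s'}=1$, Hölder's inequality gives $|H(G)|^s\le\mathbb E_w\,g_w(\xi Gw)^s$. For independent copies $w_1,\dots,w_N$ of $w$, it follows that
$$\mathbb E|H(G)|^q\le\mathbb E_{w_1,\dots,w_N}\mathbb E_G\prod_{i=1}^Ng_{w_i}(\xi Gw_i)^s .$$
Let $\rho_i$ be the distance from $w_i$ to the span of its predecessors. Given the $w$'s and $Gw_1,\dots,Gw_{i-1}$, the vector $Gw_i$ is Gaussian with covariance $\rho_i^2I_\ell$. By (6), the conditional expectation of the $i$th factor is at most
$$\min\Big\{1,\Big(\frac C{|\xi|\rho_i}\Big)^{\ell}\Big\}\le\Big(\frac C{|\xi|\rho_i}\Big)^{5s}.$$
If $\kappa=1$, then $N=1$ and $\rho_1=1$. Otherwise $5s=\ell/(8\kappa)$, and Lemma 1 gives $\mathbb E[\rho_i^{-5s}\mid w_1,\dots,w_{i-1}]\le C^\ell$. Integrating out $w_N,\dots,w_1$ in turn yields $\mathbb E|H(G)|^q\le(C/|\xi|)^{5sN}$. This proves (5). ∎

### A.2 Proof of Theorem 3

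We first fix a uniform concentration event. The rest of the argument is deterministic, so samples can be reused. Below, "bounded rank" means Tucker rank bounded by a constant.

**Step 1 (Concentration).** With probability at least $1-e^{-p}$, all $\|\mathcal X_j\|$ and $|y_j|$ are at most $n^d$, and each half of the sample satisfies
$$\Big|\frac1n\sum_j\big(\langle\mathcal X_j,\mathcal E\rangle+\varepsilon_j\big)\langle\mathcal X_j,\mathcal F\rangle-\langle\mathcal E,\mathcal F\rangle\Big|\le C\gamma(\|\mathcal E\|+\sigma)\|\mathcal F\| \tag{7}$$
for all $\mathcal E,\mathcal F$ of bounded rank.

To see this, first take unit rank-one tensors and treat the design and noise terms separately. Each term is multilinear in the factors, so its supremum is at most twice its maximum over a product of $1/(4d)$-nets of spheres. This product has $e^{Cp}$ points. Bernstein's inequality and a union bound give the bounds $C\gamma$ and $C\gamma\sigma$. A tensor of bounded rank is a sum of boundedly many orthogonal rank-one tensors, which gives (7).

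By its definition and (7), the first pilot satisfies
$$\|\bar{\mathcal A}-\mathcal A\|^2\le2\langle\widetilde{\mathcal A}-\mathcal A,\bar{\mathcal A}-\mathcal A\rangle\le C\gamma\|\bar{\mathcal A}-\mathcal A\|.$$
Its error is therefore at most $C\gamma$.

**Step 2 (Geometry).** Suppose the current pilot has rank at most $\mathbf r$ and error $\delta\le c$. Let $U_k$ be an orthonormal basis of the column space of $\mathcal M_k(\mathcal A)$. The projection $I-\bar U_k\bar U_k^\top$ annihilates $\mathcal M_k(\bar{\mathcal A})$, and $\sigma_{r_k}(\mathcal M_k(\mathcal A))\ge1$. Hence $(I-\bar U_k\bar U_k^\top)U_k$ has spectral norm at most $\delta$. This gives $\|P_J\mathcal A\|\le K\delta^{|J|}$, and so
$$\|\mathcal A-P^{(\kappa)}\mathcal A\|\le C\delta^\kappa. \tag{8}$$

The matrix $\bar U_k^\top\mathcal M_k(\mathcal A)\bar W_k$ has least singular value at least $1-2\delta$. At $\mathcal Y=\mathcal A$ we thus have $L_k=U_k(\bar U_k^\top U_k)^{-1}$, so $\operatorname{Cross}(\mathcal A)=\mathcal A$.

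The Cross formula uses only $[\![\mathcal Y;\bar U_1^\top,\dots,\bar U_d^\top]\!]$ and the matrices $\mathcal M_k(\mathcal Y)\bar W_k$. Each differs from its value at $\mathcal A$ by at most $\|P^{(2)}(\mathcal Y-\mathcal A)\|$. When this quantity is at most $c$, all factors and inverses in the formula are bounded, and
$$\|\operatorname{Cross}(\mathcal Y)-\mathcal A\|\le C\|P^{(2)}(\mathcal Y-\mathcal A)\|. \tag{9}$$

**Step 3 (One pass).** Let $\mathcal Y$ be the argument of Cross in (3), before rounding, and put $\mathcal E=\mathcal A-P^{(\kappa)}\mathcal Z$. Since $P^{(2)}P^{(\kappa)}=P^{(2)}$,
$$P^{(2)}(\mathcal Y-\mathcal A)=P^{(2)}\Big\{\frac1n\sum_j\big(\langle\mathcal X_j,\mathcal E\rangle+\varepsilon_j\big)\mathcal X_j-\mathcal E\Big\}.$$
The tensor $\mathcal E$ and all tensors in the range of $P^{(2)}$ have bounded rank. By (7) and (8), the right side has norm at most $C\gamma(\sigma+\delta^\kappa+\|\mathcal Z-\mathcal A\|)$. Rounding changes $\mathcal Y$ by at most $n^{-C'}$, where $C'$ can be made as large as we wish. By (9), the next iterate satisfies
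$$\|\mathcal Z^+-\mathcal A\|\le C\gamma(\sigma+\delta^\kappa+\|\mathcal Z-\mathcal A\|)+Cn^{-C'}.$$
For large $C_0$ we have $C\gamma\le1/2$, and the iterates remain in the range where (9) applies. The pass therefore ends with error at most $C\gamma(\sigma+\delta^\kappa)+Cn^{-C'}$.

Since $\sigma\le1$ and $\gamma\ge n^{-1/2}$, induction shows that the error after pass $t$ is at most $C(\gamma\sigma+\gamma^{\nu(\kappa,t)})$. ∎

### A.3 Proof of Theorem 4

The proof has six steps. Step 1 constructs a prior, and Step 2 defines a smoothness event for each pass. Steps 3 and 4 show that smoothness in pass $t$ prevents the procedure from localizing the perturbation at scale $t$. Step 5 deduces smoothness in pass $t+1$, and Step 6 concludes.

We bound probabilities averaged over a prior that does not depend on the procedure. We may therefore fix the random seed.

**Step 1 (The prior).** After permuting indices and changing sign, assume $a=\mathcal S_{1,\dots,1}>0$. Let $\Lambda\ge1$ be chosen in Step 5, and define
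$$\delta_0=\gamma,\qquad b_t=a\delta_{t-1}^\kappa,\qquad \delta_t=\gamma b_t/\sqrt\Lambda\qquad(1\le t\le R). \tag{10}$$
For large $C_0$ these sequences decrease. Until Step 6, assume $\sigma\le b_R$.

Put $\ell=\lfloor p/(2R+2)\rfloor$. In each mode $k\le\kappa$, choose disjoint sets $J_{k0},\dots,J_{kR}$ of $\ell$ indices larger than $r_k$. Let $z_t=(u_{1t},\dots,u_{\kappa t})$, $0\le t\le R$, be independent copies of the factors in (4), and let $\theta_t$ be their outer product.

Start with $F_k=\binom{I_{r_k}}{0}\in\mathbb R^{p_k\times r_k}$. For each $k\le\kappa$ and each $t$, place $\delta_tu_{kt}$ in rows $J_{kt}$ of the first column. Define
$$\mathcal A=[\![\mathcal S;F_1,\dots,F_d]\!].$$
This tensor contains $\mathcal S$ as a subtensor and has norm at most $\|\mathcal S\|+C\gamma$. Hence $\mathcal A\in\mathbb A$.

Let $\mathcal A_t$ be the same tensor with $z_t,\dots,z_R$ replaced by zero. Call the index set $J_{1t}\times\dots\times J_{\kappa t}\times\{1\}^{d-\kappa}$ *block $t$*. The construction has three properties:

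- $\|\mathcal A-\mathcal A_t\|\le C\delta_t$, and $\mathcal A_0$ is deterministic.
- For $t\ge1$, both $\mathcal A$ and $\mathcal A_t$ equal $b_t\theta_{t-1}$ on block $t-1$.
- The entries of $\mathcal A$ on $J_{1R}\times\{1\}^{d-1}$ form the vector $a\delta_Ru_{1R}$.

Write $\mathbb P_z$ for probability given $z=(z_0,\dots,z_R)$, and $\mathbb P$ for its prior average.

**Step 2 (Cells and smooth samples).** Let $O_j=(\mathcal X_j,y_j)$ and $S=\sum_{j>n}y_j^2$. Put $T_0=(\widetilde{\mathcal A},S)$ and $T_t=(T_0,M_{\le t})$. For any proposed value of $T_t$, define the cell
$$\mathcal C_{tj}=\big\{O:\ \Psi_{t'j}(O;\widetilde{\mathcal A},M_{<t'})=M_{t'j}\text{ for all }t'\le t\big\}.$$
By induction on the pass, given $T_0$, the samples produce this value exactly when
$$O_j\in\mathcal C_{tj}\quad\text{for every }j\le n. \tag{11}$$

For pass $t\ge1$, split $\mathcal X_j=(G_j,\mathcal X_j^\circ)$, where $G_j$ is block $t-1$ and $\mathcal X_j^\circ$ contains the other entries. Define the section
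$$D_{tj}=\{G:((G,\mathcal X_j^\circ),y_j)\in\mathcal C_{tj}\}.$$
Call sample $j$ *smooth in pass $t$* if $\mu(D_{tj})>0$ and $\Omega_{D_{tj}}(\theta_{t-1})\le\Lambda$. Let $\mathcal G_t$ be the event that all $n$ samples are smooth in pass $t$, and let $\mathcal G_0$ be the sure event.

The cell $\mathcal C_{tj}$ involves no other sample's sketch from pass $t$. Thus $D_{tj}$ is determined by $(T_{t-1},O_j)$.

Steps 3 and 4 prove the following statement.

**Claim.** *For $0\le t\le R$ and $j\le n$, there is a product law $Q_{tj}$ for $(T_0,O_1,\dots,O_n)$ that depends on $z$ only through $z_0,\dots,z_{t-1}$. Under this law $\mathcal X_j$ is standard Gaussian and independent of $y_j$. For every $z$ and every event $E$ determined by $(T_t,O_j)$,*
$$\mathbb P_z(E\cap\mathcal G_t)\le e^{C_1p}\,Q_{tj}(E)^{1/2}, \tag{12}$$
*where $C_1$ does not depend on $\Lambda$ or $B$.*

**Step 3 (Comparison densities).** Fix $t,j,z$. For each of the independent variables $T_0,O_1,\dots,O_n$, with true density $f_i$, we construct nonnegative functions $f_i^+$ and $f_i^-$. The function $f_i^+$ will not depend on $z_t,\dots,z_R$. Sample densities are taken with respect to $\mu(d\mathcal X)\,dy$, so that $f_i=\varphi_\sigma(y-\langle\mathcal X,\mathcal A\rangle)$ for $i\ge1$.

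*The covariance tensor.* Let $v^2=\|\mathcal A\|^2+\sigma^2$ and $v_0^2=\|\mathcal A_0\|^2+\sigma^2$. Then $S\sim v^2\chi_n^2$. Treating tensors as vectors, Gaussian conditioning gives
$$n\widetilde{\mathcal A}\mid S\ \sim\ N\big(S\mathcal A/v^2,\ S(I-\mathcal A\mathcal A^\top/v^2)\big).$$
This covariance has one eigenvalue $S\sigma^2/v^2$, and the others equal $S$. The density is therefore at most $v/\sigma$ times that of $N(S\mathcal A/v^2,SI)$.

Let $f_0^+$ be the density under which $S/n$ is half-Cauchy and $n\widetilde{\mathcal A}\mid S\sim N(S\mathcal A_0/v_0^2,SI)$. Put $f_0^-=f_0^2/f_0^+$. The true density of $S/n$ is at most $C\sqrt n$, and $\|\mathcal A/v^2-\mathcal A_0/v_0^2\|\le C\gamma$. The chi-square moment generating function and (2) give
$$\int f_0^-\le C\sigma^{-2}\sqrt n\ \mathbb E\big[\omega(S/n)e^{C\gamma^2S}\big]\le e^{Cp}.$$

*Sample $j$.* Let $f_j^+=1/(\pi\omega(y))$ and $f_j^-=f_j^2/f_j^+$. Then $\int f_j^+=1$ and $\int f_j^-\le C/\sigma\le e^{Cp}$.

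*The other samples, for $t\ge1$.* Put $b=b_t$, $\epsilon=\delta_t/b=\gamma/\sqrt\Lambda$ and $\tau=\sigma/b\le1$. As functions of a sample $((G,\mathcal X^\circ),y)$, define
$$x=\frac{y-\langle\mathcal X^\circ,\mathcal A_t\rangle}{b},\qquad \zeta=\frac{\langle\mathcal X^\circ,\mathcal A-\mathcal A_t\rangle}{\delta_t},\qquad \eta=\langle G,\theta_{t-1}\rangle.$$
Here $\mathcal X^\circ$ is extended by zero on block $t-1$. Under $\mu$, both $\zeta$ and $\eta$ are centered Gaussian with bounded variance. The true density is $f_i=b^{-1}\varphi_\tau(x-\epsilon\zeta-\eta)$. With $C_*$ the constant of Lemma 2, set
$$\begin{aligned}
g&=\omega(x)^3\int_{x-1}^{x+1}\varphi_\tau(x'-\eta)\,dx'+\frac{\Lambda}{\omega(x)},\\
bf_i^+&=\varphi_\tau(x-\eta)+\epsilon^2g,\\
bf_i^-&=\varphi_\tau(x-2\epsilon\zeta-\eta)+C_*\epsilon^2(1+\zeta^4)\big\{g+\omega(x)\varphi_\tau(x-\epsilon\zeta-\eta)\big\}.
\end{aligned}$$
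The function $f_i^+$ does not involve $\zeta$, so it has the required dependence on $z$. For fixed $\mathcal X$,
$$\int g\,dx\le C(\Lambda+\eta^6),\qquad \int\omega(x)\varphi_\tau(x-\epsilon\zeta-\eta)\,dx\le C(1+\zeta^2+\eta^2).$$
It follows that $\int f_i^\pm\le1+C\Lambda\epsilon^2=1+Cm/n$. Combining the three cases,
$$\prod_{i=0}^n\int f_i^\pm\le e^{Cp}, \tag{13}$$
with $C$ independent of $\Lambda$ and $B$.

**Step 4 (Proof of the Claim).** Let $t\ge1$, and consider the enlarged observation
$$V=\big(T_t,\ O_j,\ (\mathcal X_i^\circ,y_i)_{i\ne j}\big).$$
For a function $f$ of a sample, write $[f]_i=\int_{D_{ti}}f((G,\mathcal X_i^\circ),y_i)\,\mu(dG)$. By (11), and with counting measure on the sketches, $V$ has density
$$\mathcal L=f_0(T_0)\,f_j(O_j)\,\mathbf 1\{O_j\in\mathcal C_{tj}\}\prod_{1\le i\le n,\ i\ne j}[f_i]_i .$$
Define $\mathcal L^\pm$ by using $f_i^\pm$ throughout. Again by (11), $\mathcal L^\pm$ is the density of the image under $V$ of the product measure $\bigotimes_if_i^\pm$. Its total mass is thus bounded by (13). Let $Q_{tj}$ be the normalization of $\bigotimes_if_i^+$.

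Suppose sample $i\ne j$ is smooth. Hold the set $D_{ti}$ fixed and define
$$F(x')=\int_{D_{ti}}\varphi_\tau\big(x'-\langle G,\theta_{t-1}\rangle\big)\,\mu(dG),\qquad x'\in\mathbb R.$$
Fourier inversion bounds $F$ and $|F'''|$ by $M=\Lambda\mu(D_{ti})$. The quantity $\Gamma$ in Lemma 2 is then exactly $[g]_i$, and that lemma reads
$$[f_i]_i^2\le[f_i^+]_i\,[f_i^-]_i .$$
Consequently $\mathcal L\le(\mathcal L^+\mathcal L^-)^{1/2}$ on $\mathcal G_t$, which for fixed $z$ is an event determined by $V$. By Cauchy–Schwarz and (13),
$$\mathbb P_z(E\cap\mathcal G_t)\le\Big(\int_E\mathcal L^+\Big)^{1/2}\Big(\int\mathcal L^-\Big)^{1/2}\le e^{C_1p}Q_{tj}(E)^{1/2}.$$
For $t=0$, use the same argument with $V=(T_0,O_j)$, and give the other samples any fixed law under $Q_{0j}$. This proves the Claim.

**Step 5 (Smoothness propagates).** Let $t<R$, and let $E_j$ be the event that sample $j$ is not smooth in pass $t+1$. For fixed $z$, it is determined by $(T_t,O_j)$. Let $\bar Q$ be the joint law obtained by drawing $z$ from the prior and then the data from $Q_{tj}$. By (12) and Jensen's inequality,
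$$\mathbb P(E_j\cap\mathcal G_t)\le e^{C_1p}\,\bar Q(E_j)^{1/2}.$$
Under $\bar Q$, the direction $\theta_t$ is independent of all the data, and hence of $D_{t+1,j}$.

To bound the measure of this section, fix all data except block $t$ of $\mathcal X_j$. Under $\bar Q$, that block remains standard Gaussian. As it varies, the whole transcript is determined by the sketches of sample $j$ alone. By (11), the resulting sections $D_{t+1,j}$ partition the space of the block into at most $2^{RB}$ pieces. With $C_2=2C_1+8$, it follows that
$$\bar Q\big(\mu(D_{t+1,j})<2^{-RB}e^{-C_2p}\big)\le e^{-C_2p}.$$

For the remaining sections we apply Theorem 2. Since $\ell\asymp p$, the choice
$$\Lambda=C_3\exp(C_3B/p^\kappa)$$
with $C_3$ large makes the conditional probability of $\Omega_{D_{t+1,j}}(\theta_t)>\Lambda$ at most $e^{-C_2p}$. This choice is not circular, because $C_1$ does not depend on $\Lambda$.

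Thus $\bar Q(E_j)\le2e^{-C_2p}$. A union bound over the $n\le e^p$ samples gives $\mathbb P(\mathcal G_t\setminus\mathcal G_{t+1})\le e^{-2p}$. Hence
$$\mathbb P(\mathcal G_R^c)\le Re^{-2p}. \tag{14}$$

**Step 6 (Conclusion).** Let $E=\{\|\widehat{\mathcal A}-\mathcal A\|\le c_1a\delta_R\}$. On $E$, the vector $u_{1R}$ lies within $c_1$ of a point determined by $T_R$. When the data are drawn from $Q_{R1}$, this vector is uniform on the unit ball and independent of $T_R$. The event then has probability at most $c_1^\ell$. By (12), Jensen's inequality and (14),
$$\mathbb P(E)\le e^{C_1p}c_1^{\ell/2}+Re^{-2p}\le e^{-p}$$
for small $c_1$. Solving (10) gives
$$\delta_R^2\ge c\,e^{-CB/p^\kappa}(m/n)^{\nu(\kappa,R)}. \tag{15}$$
This proves the second term of the theorem when $\sigma\le b_R$.

For the first term, and for any $\sigma$, use a prior with the single perturbation $\sigma\gamma u_{1R}$ in mode 1. Let $Q$ be the law of all $2n$ samples under $\mathcal A_0$. Then
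$$\int\Big(\frac{d\mathbb P_z}{dQ}\Big)^2dQ=\Big(\mathbb E\,e^{\langle\mathcal X,\mathcal A-\mathcal A_0\rangle^2/\sigma^2}\Big)^{2n}\le e^{Cp}.$$
Cauchy–Schwarz and the same volume argument show that the error exceeds $c\sigma\gamma$ with probability at least $1-e^{-p}$. If $\sigma>b_R$, then $\sigma\gamma\ge\delta_R$, so by (15) this bound covers the second term too.

Finally, take the prior that gives the larger bound. Some tensor in its support has failure probability no greater than the prior average. ∎

## Appendix B. Technical Lemmas

The first lemma shows that a random rank-one tensor stays away from any subspace whose dimension is a small fraction of the ambient dimension.

**Lemma 1 (Distance to a subspace).** *Fix $k\ge1$. Let $w$ be the outer product of $k$ independent uniform unit vectors in $\mathbb R^\ell$, $\ell\ge4$. If $\dim W\le\frac12\lfloor\ell/2\rfloor^k$, then*
$$\mathbb P\big(\operatorname{dist}(w,W)\le x\big)\le C^\ell x^{\ell/(4k)}\qquad(0<x\le1).$$
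*In particular, $\mathbb E\operatorname{dist}(w,W)^{-\lambda}\le C^\ell$ for $0\le\lambda\le\ell/(8k)$.*

*Proof.* For a uniform unit vector $u$ and a subspace $H$ of dimension at most $\ell/2$, the beta distribution of $\operatorname{dist}(u,H)^2$ gives $\mathbb P(\operatorname{dist}(u,H)<\rho)\le(C\rho)^{\ell/2}$. Let $\alpha>0$ be the probability to be bounded, and choose $\rho$ with $(C\rho)^{\ell/2}=2^{-k-1}\alpha$.

Consider the first factors for which the event has conditional probability at least $\alpha/2$. They form a set of measure at least $\alpha/2$. We can therefore select $\lfloor\ell/2\rfloor$ of them, each at distance at least $\rho$ from the span of its predecessors. Repeat this selection for the second factor within each chosen section, and continue through all $k$ factors. This produces $N=\lfloor\ell/2\rfloor^k$ unit tensors, each within $x$ of $W$.

Order these tensors lexicographically. For each one, take the outer product of the $k$ Gram–Schmidt unit vectors associated with its factors. This product is orthogonal to all earlier tensors and has inner product at least $\rho^k$ with the given one. The $N$ tensors therefore span a parallelepiped of volume at least $\rho^{kN}$.

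Now apply the linear map that fixes $W$ and multiplies $W^\perp$ by $1/x$. It multiplies $N$-dimensional volumes by at least $x^{-(N-\dim W)}\ge x^{-N/2}$. Each of our tensors has an image of norm at most $\sqrt2$. Hadamard's inequality gives $\rho^{kN}x^{-N/2}\le2^{N/2}$, that is, $\rho\le(2x)^{1/(2k)}$. This proves the first bound, and integrating it gives the second. ∎

The second lemma is a pointwise chi-square bound for shifting a smooth nonnegative function. Its denominator and right side are linear in the pair $(F,M)$, which is what allows the same sample to be used in several passes.

**Lemma 2 (Shift inequality).** *Let $F\ge0$ be a $C^3$ function on $\mathbb R$ with $F\le M$ and $|F'''|\le M$, where $M>0$. For $x\in\mathbb R$, put*
$$\Gamma=\omega(x)^3\int_{x-1}^{x+1}F+\frac M{\omega(x)}.$$
*There is an absolute constant $C_*$ such that, for all $\epsilon>0$ and $\zeta\in\mathbb R$,*
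$$\frac{F(x-\epsilon\zeta)^2}{F(x)+\epsilon^2\Gamma}\le F(x-2\epsilon\zeta)+C_*\epsilon^2(1+\zeta^4)\big\{\Gamma+\omega(x)F(x-\epsilon\zeta)\big\}.$$

*Proof.* Let $h=1/\omega(x)$, and let $J\subset[x-1,x+1]$ be an interval of length $h$. On $J$, a quadratic Taylor polynomial $P$ of $F$ satisfies $|F-P|\le Mh^3$ and $|F''-P''|\le Mh$. Equivalence of norms on quadratics gives
$$h^{-2}\sup_J|P|+|P''|\le Ch^{-3}\int_J|P|\le C\Gamma .$$
Thus $F$ and $|F''|$ are at most $C'\Gamma$ on $[x-1,x+1]$.

For $0\le v\le1$, positivity gives $0\le F(x)\pm vF'(x)+C'\Gamma v^2$. Taking $v^2=F(x)/(C'\Gamma)$ yields $|F'(x)|\le C\sqrt{\Gamma F(x)}$. This also holds when $F(x)=0$, since then $F'(x)=0$.

Write $f=F(x-\epsilon\zeta)$ and $\tilde f=F(x)+\epsilon^2\Gamma$. If $|\epsilon\zeta|\le1/2$, Taylor's theorem gives
$$|f-\tilde f|\le C(1+\zeta^2)\,\epsilon\sqrt{\Gamma\tilde f},\qquad 2f-\tilde f\le F(x-2\epsilon\zeta)+C\epsilon^2\zeta^2\Gamma .$$
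The result follows from the identity $f^2/\tilde f=2f-\tilde f+(f-\tilde f)^2/\tilde f$.

If $|\epsilon\zeta|>1/2$, use $f\le M$ and $\tilde f\ge\epsilon^2M/\omega(x)$. These give $f^2/\tilde f\le\epsilon^{-2}\omega(x)f\le16\epsilon^2\zeta^4\omega(x)f$. ∎

## References

[1] N. Anari, C. Daskalakis, W. Maass, C. Papadimitriou, A. Saberi and S. Vempala. Smoothed analysis of discrete tensor decomposition and assemblies of neurons. *NeurIPS*, 2018.

[2] L. P. Barnes, Y. Han and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21, 2020.

[3] W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102:159–182, 1975.

[4] S. G. Bobkov. Upper bounds for Fisher information. *Electronic Journal of Probability*, 27, 2022.

[5] M. Braverman, A. Garg, T. Ma, H. L. Nguyen and D. P. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.

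[6] R. Dudeja and D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[7] G. Glaeser. Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier*, 13:203–210, 1963.

[8] B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.

[9] Y. Luo, W. Huang, X. Li and A. R. Zhang. Recursive importance sketching for rank constrained least squares: algorithms and high-order convergence. arXiv:2011.08360.

[10] Y. Luo and A. R. Zhang. Low-rank tensor estimation via Riemannian Gauss-Newton: statistical optimality and second-order convergence. arXiv:2104.12031.

[11] Y. Luo and A. R. Zhang. Tensor-on-tensor regression: Riemannian optimization, over-parameterization, statistical-computational gap, and their interplay. arXiv:2206.08756.

[12] OpenAI. *Memory and precision in noiseless Gaussian regression* and *Posterior replicas and conditional information in Gaussian regression*. Preprints, github.com/openai/math, 2026.

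[13] R. Raz. A time-space lower bound for a large class of learning problems. *FOCS*, 2017.

[14] V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019. arXiv:1904.08544.

[15] J. Steinhardt and J. Duchi. Minimax rates for memory-bounded sparse linear regression. *COLT*, 2015.

[16] R. Vershynin. Concentration inequalities for random tensors. *Bernoulli*, 26:3139–3162, 2020.

[17] A. Zhang. Cross: efficient low-rank tensor completion. *Annals of Statistics*, 47:936–964, 2019.

[18] A. Zhang, Y. Luo, G. Raskutti and M. Yuan. ISLET: fast and optimal low-rank tensor regression via importance sketching. arXiv:1911.03804.
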